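\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lab}[1]{\mbox{\normalfont\scriptsize\scshape #1}}

\begin{document}

\title{Order-Optimal Parallel Search for the First Matching Signature in
Noncritical Multi-Level Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A query against a hierarchical index often needs only one matching
shard. We determine how much $P$ processors can accelerate such a query
in the signature model of Li and Robertazzi. The tree has height $H$ and
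fan-out $n$, and each child of a signature-holding node holds a
signature independently with probability $p\in(0,1)$, at a uniform
position. We let each file be read by one processor at a time, and let
scans be started anywhere and suspended at no cost. For $np\ne1$ and
$2\le P\le n^H$, the least expected time to the first match, given that
one exists, is of order $P^{-\alpha}(1+H/(\log P)^{2-\alpha})$. Here
$\alpha=\max\{0,\log_n(np)\}$, and the constants depend only on $n$ and
$p$. The lower bound covers every adaptive strategy. In deep trees the
optimal speedup is therefore of order $P^{\alpha}(\log P)^{2-\alpha}$,
against $\log P$ for rounds of complete scans and a constant without
speculation. For $np>1$ we also show that the largest expected number of
matches found by time $t$ is of order
$Pt^{1/\alpha}(\ln(e/t))^{(1-\alpha)^2/\alpha}$, provided that $H$
exceeds a large multiple of $(\log P)^2$ and $t$ lies between a large
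multiple of the first-match time and the unit time of one full scan.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{match} is a data shard that contains a sought pattern, or
signature. Many searches are over as soon as one match is in hand: one
infected packet trace raises an alarm, one aligned read answers an
existence query, one document supplies a requested example. When the
shards are the leaves of a tree of summary indexes, the obvious way to
find one is to walk down from the root. That walk is sequential, since
each step waits for the answer at the step before.

This paper asks how much a pool of $P$ processors can shorten the time
to the first match. Li and Robertazzi \cite{li2026}, building on
\cite{ying2014}, compute the time that five fixed strategies need to
locate \emph{all} signatures with unboundedly many processors. Two
features of their model give the first-match question an unusual answer.
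A scan can report a signature long before it reaches the end of its
file, and a signature found at a node certifies every ancestor of that
node. Reading a short prefix of many deep files can therefore advance
the search by many layers in a small fraction of one scan time.

Let the tree have height $H$, fan-out $n$ and inheritance probability
$p$, and let a full scan take unit time. Put
\begin{equation}\label{eq:params}
\alpha=\max\{0,\log_n(np)\},\qquad L=1+\lfloor\log_nP\rfloor .
\end{equation}
We assume that a file is read by one processor at a time and that
suspending a scan is free. The symbol $\asymp$ means equality up to
factors depending only on $n$ and $p$. There are three contributions.

First, for $np\neq1$ and $1\le P\le n^H$, the optimal expected time to
the first match, given that a match exists, satisfies
\begin{equation}\label{eq:tau}
T^*(H,P)\asymp\tau,\qquad
\tau\triangleq\frac1{P^{\alpha}}\Bigl(1+\frac{H}{L^{2-\alpha}}\Bigr)
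\end{equation}
(Theorem~\ref{th:main}). The speedup in a deep tree is thus of order
$P^\alpha L^{2-\alpha}$ if $np>1$, and $L^2$ if $np<1$. For $np>1$ our
strategy divides the pool among about $L$ side branches of a known path.
This is faster, by a factor of order $L^{1-\alpha}$, than repeatedly
probing $L$ layers below the deepest known node. A potential argument
shows that no adaptive strategy improves on its order.

Second, in the same parameter range we identify what the speedup depends
on (Theorem~\ref{th:restricted}). Without speculation the optimal time
is of order $H$ for every $P$. If the schedule can change only at
multiples of a slot length $\varepsilon$, it is of order
$\tau+\varepsilon H/L$.

Third, for $np>1$ we find the order of the best expected number of
matches by time $t$, including its logarithmic factor
(Theorem~\ref{th:yield}). This result needs $H\ge C_0L^2$ and
$C_0\tau\le t\le1$ for a constant $C_0$.

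Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:model} sets up the model.
Sections~\ref{sec:first}--\ref{sec:yield} prove the three results.
Section~\ref{sec:apply} draws design consequences,
Section~\ref{sec:discussion} covers extensions and limitations, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\emph{Signature searching.} The inheritance model is due to Ying and
Robertazzi \cite{ying2014}. Li and Robertazzi \cite{li2026} give the
mixture law for scan times and the strategies $S_1$--$S_5$. Of these,
$S_1$--$S_4$ start a node only after its parent is confirmed, and $S_5$
launches the whole tree speculatively. They name a bounded processor
pool as a next step. We keep their probability model, change the goal to
the first match, and optimize over all strategies
(Table~\ref{tab:scope}). To our knowledge this optimization has not been
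studied before.

\begin{table}[!t]
\caption{Scope of \cite{li2026} and of this work}
\label{tab:scope}
\centering
\begin{tabular}{lll}
\toprule
Dimension & Prior work \cite{li2026} & This work\\
\midrule
Goal & all signatures & first match; yield by time $t$\\
Processors & unbounded & $1\le P\le n^H$\\
Strategies & five fixed & all adaptive\\
Suspension & none & free, or at slot ends\\
Results & formulas, simulation & matching-order bounds\\
\bottomrule
\end{tabular}
\end{table}

\emph{Search in random trees.} Karp and Pearl \cite{karp1983} analyzed
sequential backtracking for a good root-to-leaf path in a randomly
labeled tree; see also \cite{mcdiarmid1990,pemantle2009}. We borrow
their idea of running depth-first search on a supercritical process of
multi-layer steps. The linear time of one processor
(Lemma~\ref{lem:dfs}) is a result of this classical kind.

\emph{Parallel and speculative search.} A tree with $N$ nodes can be
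explored in time $O(N/P+H)$ by randomized parallel backtracking
\cite{karp1993}. Later work treats space \cite{pietracaprina2013},
Galton--Watson inputs \cite{avis2017} and mobile agents
\cite{cosson2026}. In these models a node is reached through its parent,
so the time is at least the depth. Speculation on a chain of decisions
gives logarithmic speedup in ordered search \cite{snir1985} and in
prefetching \cite{brockwell2006}, and our result for rounds of complete
scans is the analogue. Fractional powers of $P$ also occur in parallel
alpha--beta search \cite{ferguson1988}. None of these models has the
early positive reports that lead to \eqref{eq:tau}.

\emph{Branching processes.} The signature-holding nodes form a
Galton--Watson tree. For $np>1$, $\alpha$ is the Hausdorff dimension of
the boundary of the corresponding infinite tree, given survival, in the
$n$-adic metric \cite{hawkes1981}. Exponential weights are the standard
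tool for bounding the speed of a branching front \cite{kingman1975}, and
we adapt them to a front steered by a scheduler. Lemma~\ref{lem:thin} is
a harmonic-moment estimate of the type in \cite{ney2003}. Restarting
with growing budgets is also standard \cite{luby1993}.

\section{System Model and Assumptions}\label{sec:model}

\subsection{Tree and Search-Time Model}

Fix an integer $n\ge2$ and $0<p<1$. The network is the complete $n$-ary
tree of height $H\ge1$. We write $|v|$ for the layer of node $v$, the
root being in layer $0$. The \emph{branch} of $v$ consists of $v$ and
its descendants. Each non-root node holds a file of unit length.

\begin{assumption}[Inheritance \cite{ying2014,li2026}]\label{as:inherit}
The non-root nodes carry independent variables
$\xi_v\sim\mathrm{Bernoulli}(p)$ and $U_v\sim U[0,1]$. A node $v$ is
\emph{positive} if $\xi_w=1$ for every non-root $w$ on the path from the
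root to $v$. The file of a positive node has a signature at position
$U_v$. Other files have none.
\end{assumption}

A \emph{hit} occurs when a scan reaches a signature. A match is a
positive leaf. Let $M_i$ be the number of positive nodes in layer $i$,
and let $\cM=\{M_H>0\}$.

\subsection{Search Strategies}

\begin{assumption}[Bounded preemptive pool]\label{as:pool}
A strategy reads file $v$ at rate $r_v(t)\in[0,1]$, with
$\sum_vr_v(t)\le P$. The rates are measurable functions of $t$, of the
hits before $t$, and of an independent random seed. A scan ends at a hit
or at the end of its file.
\end{assumption}

The length read so far is $a_v(t)=\int_0^tr_v$. Unlike \cite{li2026}, we
allow dispatched scans to be suspended. Our constructions use only the
rates $0$ and $1$. Let $T$ be the time of the first hit at a leaf, and
define
\[
T^*(H,P)=\inf\E[T\mid\cM],
\]
where the infimum is over all strategies.

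\begin{remark}[Procedures]\label{rem:proc}
We build strategies from procedures that ignore anything learned outside
them, and which may therefore ask to read the same bytes again. A
strategy emulates this by idling and replaying the known outcome. The
result of a procedure is then a function of the variables
$(\xi_v,U_v)$, whatever ran before it.
\end{remark}

Throughout, $m=np$, $m_*=\min\{1,m\}$ and $\ell=L-1$. If $m>1$, then
$m=n^\alpha$ with $0<\alpha<1$, and $m^\ell\asymp P^\alpha$. The letters
$c$ and $C$ denote positive constants that depend only on $n,p$ and may
change between occurrences. In the spirit of \cite{li2026}, a result is
labeled \lab{order-exact} if it gives upper and lower bounds that agree
up to such constants.

\subsection{Random Quantities and Conditioning}

The \emph{skeleton} $\Sigma_t$ consists of the root, the nodes hit by
time $t$, and their ancestors. For $v\notin\Sigma_t$, let $u(v)$ be its
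deepest ancestor in $\Sigma_t$, and put $d(v)=|v|-|u(v)|$. A node $y$
with $d(y)=1$ is a \emph{boundary node}. Distinct boundary nodes have
disjoint branches. The \emph{exposure} of a boundary node $y$ is
\[
\chi(y)=\sum_{v\text{ in the branch of }y}p^{d(v)}a_v(t).
\]

\begin{lemma}\label{lem:post}
Given the history up to time $t$, the branches of the boundary nodes are
independent. Let $E$ be an event determined by the branch of a boundary
node $y$, and let $\prob_0$ be the original law of that branch under a
positive parent. Then
\begin{equation}\label{eq:post}
\prob_0(E)-\chi(y)\le\prob(E\mid\text{history})\le\frac{\prob_0(E)}{1-p}.
\end{equation}
In particular, the conditional rate of a hit at $v\notin\Sigma_t$
satisfies
\begin{equation}\label{eq:rate}
\rho_v(t)\le r_v(t)\,p^{d(v)}/(1-p).
\end{equation}
\end{lemma}

\begin{proof}
Fix the seed and a history. These determine all lengths $a_v(t)$. An
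instance produces this history exactly when the following hold:
\begin{itemize}
\item $\xi_v=1$ at all non-root skeleton nodes;
\item $U_v$ has the observed value at each hit node, and $U_v>a_v(t)$ at
the other non-root skeleton nodes;
\item for each boundary node $y$, the event $N_y$ occurs that no
positive $v$ in its branch has $U_v\le a_v(t)$.
\end{itemize}
The conditions on the skeleton and on the different branches involve
disjoint sets of variables. So the branches are independent, with laws
$\prob_0(\cdot\mid N_y)$. Since $\xi_y=0$ implies $N_y$, we have
$\prob_0(N_y)\ge1-p$. A union bound gives $\prob_0(N_y)\ge1-\chi(y)$.
These two bounds give \eqref{eq:post}. For \eqref{eq:rate}, let $E$ be
the event that $v$ is positive and $a_v<U_v\le a_v+\delta$, and let
$\delta\to0$.
\end{proof}

A counting process minus its integrated rate is a martingale
\cite{bremaud1981}. Hence, if a bounded quantity $\Phi_t$ changes only
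when some $v$ outside the skeleton is hit, and then by $\Delta_v\Phi$,
we have for almost every $t$
\begin{equation}\label{eq:drift}
\frac{d}{dt}\E\Phi_t=\E\sum_{v\notin\Sigma_t}\rho_v(t)\,\Delta_v\Phi .
\end{equation}

\section{Time to the First Match}\label{sec:first}

\subsection{Single-Probe Statistics}

The \emph{probe} $(y,d,x)$ reads in parallel the prefix of length
$x\le1$ of every file $d$ layers below $y$. It uses $n^d$ processors for
time $x$.

\begin{lemma}\label{lem:probe}
If $m\neq1$, then $\prob(\cM)\asymp m_*^H$. If $m>1$, let $X$ be the
number of hits of a probe $(y,d,x)$ under the original law, given either
that $y$ is positive or that its parent is. Its mean is $\mu=xm^d$ or
$\mu=pxm^d$, respectively. With $\kappa=m/(p(m-1))$, we have
$\V(X)\le\mu+\kappa\mu^2$ and
\begin{equation}\label{eq:probe}
\prob(X\ge1)\ge\frac{\mu}{1+\kappa\mu},\qquad
\prob(X=1)\ge\mu-\kappa\mu^2 .
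\end{equation}
\end{lemma}

\begin{proof}
We have $\E M_d=m^d$. Counting pairs by their last common ancestor gives
\[
\E M_d(M_d-1)\le m^{d+1}(1+m+\dots+m^{d-1}).
\]
For $m>1$ this implies $\E X(X-1)\le\kappa\mu^2$ in both cases. Now use
$\prob(X\ge1)\ge(\E X)^2/\E X^2$ and $\mathbf1\{X=1\}\ge X-X(X-1)$. The
probe $(\mathrm{root},H,1)$ gives $\prob(\cM)\ge1/(1+\kappa)$. For $m<1$
we get $\E M_H^2\le m^H/(1-m)$, and so
$(1-m)m^H\le\prob(\cM)\le m^H$.
\end{proof}

To bound an expected time we also need trees that survive with few
positive nodes to be sufficiently rare.

\begin{lemma}\label{lem:thin}
If $m>1$, there is $\gamma=\gamma(n,p)>1$ such that, for all $j\ge0$ and
$0<x\le1$,
\begin{equation}\label{eq:thin}
\E\bigl[(1-x)^{M_j};\,M_j>0\bigr]\le C(xm^j)^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(z)=(1-p+pz)^n$, with $j$th iterate $f_j$. The left side is
$f_j(1-x)-f_j(0)$. Let $\zeta\in(0,1)$ be the fixed point of $f$, and
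put $\beta=1-p+p\zeta$. Then $1-\beta=p(1-\beta^n)$, so the
arithmetic--geometric mean inequality gives
\[
1/p=1+\beta+\dots+\beta^{n-1}>n\beta^{(n-1)/2}.
\]
Thus $mf'(\zeta)=n^2p^2\beta^{n-1}<1$. Choose $z_0\in(\zeta,1)$ with
$f'(z_0)=m^{-\gamma}$ and $\gamma>1$. Then $f$ maps $[0,z_0]$ into
itself with Lipschitz constant $m^{-\gamma}$.

For $i_1=\lceil\log_m(1/x)\rceil$, \eqref{eq:probe} gives
$f_{i_1}(1-x)\le\kappa/(1+\kappa)$. The iterates of this last number
converge to $\zeta$, so $f_i(1-x)\le z_0$ for some $i\le i_1+C$. For
$j\ge i$ the left side of \eqref{eq:thin} is therefore at most
$m^{-\gamma(j-i)}\le C(xm^j)^{-\gamma}$. For $j<i$ we have $xm^j\le C$,
and the claim is trivial.
\end{proof}

\subsection{Sequential Search}

\begin{lemma}\label{lem:dfs}
Let $N$ be the number of files that depth-first search with pruning
scans until it finds a match or exhausts the tree. If $m\ne1$, then
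$\E[N\mid\cM]\le CH$. If $m>1$, then also $\prob(N>t)\le e^{-ct}$ for
integers $t\ge CH$.
\end{lemma}

\begin{proof}
Let $m>1$. Each scanned node is positive with probability $p$,
independently of the past. A scan removes one node from the stack, and a
positive internal node adds $n$. The stack never holds more than $nH$
nodes. Hence $\prob(N>t)\le\prob(n\,\mathrm{Bin}(t,p)\le t+nH)$, which
is at most $e^{-ct}$ for $t\ge2nH/(m-1)$ by Hoeffding's inequality. The
bound on the mean follows because $\prob(\cM)\ge c$.

Let $m<1$. Summing over the leaves $z$ and using
$\prob(\cM)\ge(1-m)m^H$, we obtain for any variable $W\ge0$
\begin{equation}\label{eq:spine}
\E[W\mid\cM]\le(1-m)^{-1}\max_z\E[W\mid z\text{ positive}].
\end{equation}
Conditioning on $z$ being positive only fixes the $\xi_v$ on its path.
The expected number of positive nodes off that path is then at most
$H/(1-m)$. Finally, $N$ is at most $n$ times the number of positive
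nodes.
\end{proof}

\subsection{A Lower Bound for All Strategies}

Few files lie close to the skeleton, and files far from it are rarely
positive. The next lemma balances these two effects.

\begin{lemma}\label{lem:alloc}
Let $m>1$. Let $V$ be a set of nodes outside $\Sigma_t$ that has, for
each $d$, at most $Sn^d$ members with $d(v)=d$. Both $V$ and $S$ may
depend on the history. If $\E S\le\sigma P$ with $\sigma>0$, then
\begin{align}
\E\sum_{v\in V}\rho_v&\le CP\sigma^{1-\alpha},\label{eq:alloc1}\\
\E\sum_{v\in V}d(v)\rho_v&\le
CP\sigma^{1-\alpha}\bigl(1+\ln^+(1/\sigma)\bigr).\label{eq:alloc2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:rate} both sums are at most $CP$, which settles
$\sigma\ge1$. Otherwise let $D=\lceil\log_n(1/\sigma)\rceil$. Use
$r_v\le1$ where $d(v)\le D$, and $\sum r_v\le P$ elsewhere. The first
sum is at most $C(Sm^D+Pp^D)$, and the second is at most
$C(D+1)(Sm^D+Pp^D)$. Finally $m^D\le m\sigma^{-\alpha}$ and
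$p^D\le\sigma^{1-\alpha}$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $m\ne1$, every strategy satisfies $\prob(T>c\tau\mid\cM)\ge1/2$.
\end{lemma}

\begin{proof}
Put $\theta=\min\{1,\ln(1/p)\}/(2L)$. We prove that
\begin{equation}\label{eq:lower}
\prob(T\le t\mid\cM)\le C\min\bigl\{tP^\alpha,\;e^{Rt-\theta H}\bigr\}
\end{equation}
with $R=CP^\alpha L^{1-\alpha}$. This suffices. The first bound makes
the probability at most $1/2$ at $t=cP^{-\alpha}$. If $H/L$ exceeds a
large constant, the second does so at
$t=\theta H/(2R)\asymp H/(P^\alpha L^{2-\alpha})$. Otherwise
$\tau\asymp P^{-\alpha}$.

\emph{Case $m>1$.} In \eqref{eq:alloc1} take $S=1$, and let $V$ be the
set of all non-root nodes until the first hit and empty afterwards. It
follows that the first hit occurs by time $t$ with probability at most
$CtP^\alpha$.

For the second bound, define
\[
\Phi_t=L+\sum_{u\in\Sigma_t}e^{\theta|u|}.
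\]
No single node carries much of this potential:
\begin{equation}\label{eq:share}
e^{\theta|u|}\le e\,\Phi_t/L\qquad(u\in\Sigma_t).
\end{equation}
Indeed, if $|u|\ge L$, then $u$ and its $L-1$ nearest ancestors each
contribute at least $e^{\theta|u|-1}$. If $|u|<L$, then
$e^{\theta|u|}\le e$ and $\Phi_t\ge L$.

A hit at $v$ with $d(v)=d$ raises $\Phi$ by at most
$d\,e^{\theta d}e^{\theta|u(v)|}$. Let $D=\lceil\log_n(P/L)\rceil$.
Since $L\le P<n^L$, we have $0\le D\le L$. Each skeleton node has at
most $n^d$ descendants at distance $d$, so the nodes with $d(v)\le D$
contribute at most
\[
C\,\Phi_t\sum_{d\le D}d\,e^{\theta d}m^d\le CLm^D\Phi_t
\]
to the sum in \eqref{eq:drift}. For the other nodes use
\eqref{eq:share}, $\sum r_v\le P$ and $pe^\theta\le\sqrt p$. Their
contribution is at most
\[
CP\,\frac{\Phi_t}{L}\max_{d>D}d\,(pe^\theta)^d
\le CPp^D\Phi_t\le CLm^D\Phi_t ,
\]
where the last step uses $P\le Ln^D$. As $m^D\le m(P/L)^\alpha$, we
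obtain $\E\Phi_t\le(L+1)e^{Rt}$. If $T\le t$, then
$\Phi_t\ge Le^{\theta H-1}$ by \eqref{eq:share}. Markov's inequality and
$\prob(\cM)\ge c$ give \eqref{eq:lower}.

\emph{Case $m<1$.} Here $\alpha=0$. The event $T\le t$ requires a match
$v$ with $U_v\le t$, so it has probability at most $tm^H$. Next let
$\omega=e^\theta/m$ and $\Phi_t=\sum_{u\in\Sigma_t}\omega^{|u|}$. A hit
at $v$ raises $\Phi$ by at most $\omega^{|v|}/(1-m)$, and
$p\omega=e^\theta/n<1$. Splitting at $d=L$, we bound the sum in
\eqref{eq:drift} by
\[
C\,\Phi_t\Bigl(\sum_{d\le L}e^{\theta d}+P(e^\theta/n)^L\Bigr)
\le CL\,\Phi_t .
\]
Thus $\prob(T\le t)\le\omega^{-H}e^{CLt}=m^He^{CLt-\theta H}$. Dividing
both estimates by $\prob(\cM)\asymp m^H$ gives \eqref{eq:lower}.
\end{proof}

\subsection{Supercritical Trees ($np>1$)}\label{sec:super}

A probe that uses $P$ processors produces hits at an initial rate of
order $P^\alpha$. By comparison, $L$ probes with $P/L$ processors each
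produce them at a total rate of order $L^{1-\alpha}P^\alpha$. A single
hit certifies a path of about $L$ nodes, and the side branches of that
path can serve as the next $L$ starting points. We now make this cycle
precise.

\subsubsection{Combs}

Consider a budget of $n^\lambda$ processors, where the integer $\lambda$
is at least a large constant $\lambda_0(n,p)$. Set
\begin{gather*}
b=\lfloor\lambda/4\rfloor,\qquad d_0=\lambda-\lceil\log_nb\rceil,\\
A=40n,\qquad \mu_0=\frac{p}{2+2\kappa p},\qquad
\delta_d=\frac{A}{b\,p\,m^d}.
\end{gather*}
Then $d_0\ge3b$, $\kappa\mu_0\le1/2$, and
\begin{equation}\label{eq:budget}
b\,n^{d_0}\le n^\lambda,\qquad
\delta_{d_0}\asymp\lambda^{-(1-\alpha)}m^{-\lambda}.
\end{equation}
A skeleton node is \emph{fresh} if no file strictly below it has been
read. By Lemma~\ref{lem:post}, the variables below it have their
original law.

\begin{definition}[Comb]
A \emph{comb at layer $h$} is a sequence of boundary nodes
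$y_1,\dots,y_b$, its \emph{teeth}, with $|y_i|=h+i$ and the following
property. In the branch of each tooth, all files read so far lie in one
layer in $[h+b,h+2b]$, and each has been read to length at most
$m^{-3b}$.
\end{definition}

Every tooth has exposure at most $m^{2b}m^{-3b}=m^{-b}$.

\begin{lemma}\label{lem:comb}
Let $m>1$ and $\lambda\ge\lambda_0$. Conditionally on the history, the
following hold for probes that stay inside the tree.
\begin{itemize}
\item[(a)] \emph{Start.} If $u$ is fresh, the probe
$(u,\lambda,\mu_0m^{-\lambda})$ has exactly one hit with probability at
least $\mu_0/2$. It then yields a comb at layer $|u|+\lambda-b$.
\item[(b)] \emph{Extension.} Let $3b\le d\le d_0$. Take $N$ combs at
layer $h$ with distinct teeth, and apply $(y,d,\delta_d)$ to every tooth
$y$. Call $y$ \emph{successful} if its probe has exactly one hit. Each
successful tooth yields a comb at layer $h+d-b$ inside its branch. With
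probability at least $1-1/(10N)$, at least $nN$ teeth are successful.
\end{itemize}
\end{lemma}

\begin{proof}
The probability in (a) follows from \eqref{eq:probe} with $\mu=\mu_0$.
In (b), each probe has $\mu=A/b$. By Lemma~\ref{lem:post} the teeth
succeed independently, each with probability at least
\[
A/b-\kappa A^2/b^2-m^{-b}\ge A/(2b).
\]
The number of successes has mean at least $AN/2$ and variance at most
its mean. By Chebyshev's inequality it falls below $AN/4$, which exceeds
$nN$, with probability at most $8/(AN)\le1/(10N)$.

In either part, let $z$ be the sole hit of a probe and $h'$ the claimed
layer of the new comb. Then $h'+b\le|z|\le h'+2b$, and the probe starts
at or above layer $h'$. Before the probe, nothing below layer $h'$ had
been read in the probed branch; in (b) this is because $h'\ge h+2b$. For
$i=1,\dots,b$, choose a sibling of the node in layer $h'+i$ on the path
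to $z$. These siblings are boundary nodes, since $z$ is the only hit.
Their branches have been read only in layer $|z|$, to length
$\mu_0m^{-\lambda}$ or $\delta_d$. Both lengths are at most $m^{-3b}$
when $\lambda_0$ is large.
\end{proof}

\subsubsection{Descent With Constant Probability}

A \emph{step} is a set of probes of equal length run simultaneously.

\begin{lemma}\label{lem:descent}
Let $m>1$ and $\lambda_0\le\ell\le H$. There is a procedure that uses at
most $P$ processors, at most $CH/L$ steps and time at most $C\tau$, and
that hits a leaf with probability at least $c$.
\end{lemma}

\begin{proof}
Take $\lambda=\ell$ and $g=H-\ell$. If $g=0$, use the probe
$(\mathrm{root},\ell,m^{-\ell})$. If $g>0$, it is enough to obtain, with
probability at least $c$, a boundary node $y^*$ in layer $g$ with
exposure at most $\mu_0$. By \eqref{eq:post} and \eqref{eq:probe}, the
final probe $(y^*,\ell,m^{-\ell})$ then hits a leaf with probability at
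least $p/(1+\kappa p)-\mu_0=\mu_0$.

Apply Lemma~\ref{lem:comb}(a) to the root, and give up unless there is
exactly one hit. If $g\le\ell$, let $y^*$ be a sibling of the layer-$g$
node on the path to that hit. Its exposure is $p\mu_0m^{-g}\le\mu_0$.

Now let $g>\ell$. Call the first comb generation $0$, and use $d=d_0$ in
all extensions. Combs of generation $j$ lie at layer
$h_j=\ell-b+j(d_0-b)$. Let $G\ge1$ be the least index with $h_G+b\ge g$.
Then $G\le CH/L$.

Keep a stack, initially holding the first comb. Repeatedly remove the
top comb and extend it. If at least two teeth succeed, push two of the
new combs. Stop when a comb of generation $G$ is pushed, when the stack
is empty, or after $5(G+1)$ extensions. An extension reads only inside
the branches of its own teeth, so the other combs on the stack remain
combs. Every extended tooth lies above layer $g$, so all probes stay
inside the tree.

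While the procedure runs, the stack size dominates a walk that starts at
$1$, rises by one with probability $9/10$, and otherwise falls by one.
This walk ever reaches $0$ with probability $1/9$. By Markov's
inequality, it has $2(G+1)$ or more falls in $5(G+1)$ steps with
probability at most $1/4$. With fewer falls it ends above $G+1$. But the
stack holds at most one comb of each generation, except for two of the
deepest. Its size is thus at most $G+1$ until generation $G$ appears.
Hence generation $G$ is reached with probability at least $1/2$.

Let $y$ be a tooth that produced generation $G$, and $z$ its sole hit.
Then
\[
|y|\le h_{G-1}+b<g\le h_G+b\le|z| .
\]
Let $y^*$ be a sibling of the layer-$g$ node on the path to $z$. It is a
boundary node in the branch of $y$. The reading that preceded this
extension contributes at most $m^{2b}m^{-3b}$ to its exposure, and the
extension contributes at most $p\delta_{d_0}m^{d_0}=A/b$. The sum is at
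most $\mu_0$ for large $\lambda_0$.

By \eqref{eq:budget}, the total time is at most
$2m^{-\ell}+5(G+1)\delta_{d_0}\le C\tau$.
\end{proof}

\subsubsection{From Constant Probability to Expected Time}

Repeated descents in the same tree are not independent trials. We start
them from different nodes, and use Lemma~\ref{lem:thin} to control trees
that offer few starting points.

\begin{lemma}\label{lem:super}
If $m>1$ and $1\le P\le n^H$, then $T^*(H,P)\le C\tau$.
\end{lemma}

\begin{proof}
If $\ell<\lambda_0$, then $\tau\asymp H$ and Lemma~\ref{lem:dfs}
applies. Otherwise put $k=\min\{\ell,H-\ell\}\ge0$. We run rounds
$j=0,\dots,\ell$, each a procedure in the sense of
Remark~\ref{rem:proc}, and stop at the first leaf hit.

Round $j$ sets $x=m^{j-\ell}$ and performs the probe
$(\mathrm{root},\ell,x)$. It lists, in a fixed order, the nodes $w$ of
layer $k$ whose branches contain a hit. It then runs a \emph{trial} from
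each of the first $N_j=\lceil C(j+1)\rceil$ listed nodes, or from all of
them if there are fewer. If $H\le2\ell$, the trial is the probe
$(w,\ell,x)$, which reads the leaves below $w$. If $H>2\ell$, it is the
procedure of Lemma~\ref{lem:descent} with root $w$.

Let $F_j$ be the event that $\cM$ occurs and round $j$ would hit no
leaf. We claim that
\begin{equation}\label{eq:fail}
\prob(F_j)\le Cm^{-\gamma j}.
\end{equation}
Condition on the set of positive nodes in layer $k$. For each such node
$w$, let $\cA_w$ be the event that it is listed, $\cB_w$ the event that
its trial would hit a leaf, and $\cM_w$ the event that its branch
contains a match. These triples are independent and identically
distributed.

Lemmas~\ref{lem:probe} and~\ref{lem:descent} give $\prob(\cB_w)\ge c$.
Moreover $\prob(\cB_w\mid\cA_w)\ge\prob(\cB_w)$. For $H>2\ell$ the two
events are independent. For $H\le2\ell$ both are increasing in the
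independent variables $\xi_v$ and $-U_v$, and such events are
nonnegatively correlated by Harris's inequality \cite{harris1960}.
Applying \eqref{eq:probe} to $\cA_w$, we get
\[
a\triangleq\prob(\cA_w\cap\cB_w)\ge c\min\{1,m^{j-k}\}.
\]

The probability that $N_j$ trials are run and all fail is at most
$(1-c)^{N_j}\le m^{-\gamma j}$, for a suitable constant in $N_j$. The
round can otherwise fail only if no $w$ satisfies $\cA_w\cap\cB_w$. If
$j\le k$, this happens together with $\cM$ with probability at most
\[
\E[(1-a)^{M_k};M_k>0]\le C(am^k)^{-\gamma}\le Cm^{-\gamma j}.
\]
If $j>k$, then $H<2\ell$ and $a\ge c$. A union bound over a node $w$
satisfying $\cM_w$ bounds the same probability by
\[
\E\bigl[M_k(1-c)^{M_k-1}\bigr]
\bigl(\prob(\cM_w\setminus\cA_w)+\prob(\cM_w\setminus\cB_w)\bigr).
\]
The first factor is at most
$C\,\E[(1-c/2)^{M_k};M_k>0]\le Cm^{-\gamma k}$. Lemma~\ref{lem:thin},
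applied at depths $\ell-k$ and $\ell$ below $w$, bounds the second by
$Cm^{-\gamma(j-k)}$. This proves \eqref{eq:fail}.

Round $j$ lasts at most $C(j+1)m^j\tau$. On $\cM$, a round $j\ge1$ runs
only if $F_{j-1}$ occurs. Since $\gamma>1$, the rounds contribute at
most
\[
C\tau\sum_{j\ge0}(j+1)m^{(1-\gamma)j}\le C\tau
\]
to $\E[T;\cM]$. If all rounds fail, we run depth-first search. For
$t_0=\lceil CH\rceil$ with $C$ large, Lemma~\ref{lem:dfs} bounds its
contribution by
\[
t_0\prob(F_\ell)+\E(N-t_0)^+\le CHm^{-\gamma\ell}+Cm^{-H}\le C\tau .
\]
Here we used $\ell\le H$ and $m^{-(\gamma-1)\ell}\le CL^{-2}$. Division
by $\prob(\cM)\ge c$ completes the proof.
\end{proof}

\subsection{Subcritical Trees ($np<1$)}

When $np<1$, side branches are typically short, and the search must
follow a long path. It pays to read many layers of that path at once and
act on the earliest report.

\begin{lemma}\label{lem:sub}
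If $m<1$, then $T^*(H,P)\le C(1+H/L^2)$.
\end{lemma}

\begin{proof}
For $\ell<3$ use Lemma~\ref{lem:dfs}. Otherwise let
$b=\lfloor\ell/3\rfloor$, and call the following recursive routine at
the root, stopping at the first leaf hit.

If $H-|u|\le3b$, the call at $u$ scans all leaves below $u$ in parallel.
Otherwise it scans in parallel all files from $2b$ to $3b-1$ layers
below $u$. At each hit, let $w$ be the ancestor of the hit node that
lies $b$ layers below $u$. If $w$ has not been called yet, suspend the
scans, call $w$, and resume on return. The call ends when its scans do.
Each call uses at most $n^{3b}\le P$ processors, and its own scans take
time at most $1$.

Condition on a leaf $z$ being positive. A nonterminal call on the path
to $z$ scans $b$ files of that path. It calls the next path node no
later than the first hit among them, so after an expected own time of at
most $1/(b+1)$. By induction from the bottom, that next call finds a
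match before it returns. The calls on the path therefore take expected
time at most $1+H/b^2$.

A node off the path is called only if it is positive and has a positive
descendant $b$ layers below. The expected number of such nodes is at
most $Hm^b/(1-m)\le CH/L^2$. Now apply \eqref{eq:spine}.
\end{proof}

\subsection{Optimal Expected Search Time}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:inherit} and~\ref{as:pool}, let $np\ne1$,
$H\ge1$ and $1\le P\le n^H$. Then
\[
T^*(H,P)\asymp\frac1{P^\alpha}\Bigl(1+\frac H{L^{2-\alpha}}\Bigr).
\qquad\lab{order-exact}
\]
The optimal speedup satisfies
\[
T^*(H,1)/T^*(H,P)\asymp P^\alpha\min\{H,L^{2-\alpha}\}.
\]
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:lower}, \ref{lem:super} and~\ref{lem:sub}. At
$P=1$ they give $T^*(H,1)\asymp H$, and the speedup follows.
\end{proof}

\section{Restricted Search Strategies}\label{sec:restricted}

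A strategy is \emph{nonspeculative} if it reads a file only when the
parent is in the skeleton. This is the dependency rule of $S_1$--$S_4$,
without their layer barriers. For $1/\varepsilon$ a positive integer, a
strategy is \emph{$\varepsilon$-slotted} if it works in slots of length
$\varepsilon$. At the start of a slot it chooses at most $P$ files to
read. Hits and their positions are reported, and $T$ is measured, at the
end of the slot. The case $\varepsilon=1$ means rounds of complete
scans.

\begin{theorem}\label{th:restricted}
Under the hypotheses of Theorem~\ref{th:main}, the infimum of
$\E[T\mid\cM]$ is of order
\begin{itemize}
\item[(a)] $H$ over nonspeculative strategies;
\item[(b)] $\tau+\varepsilon H/L$ over $\varepsilon$-slotted strategies.
\end{itemize}
Both statements are \lab{order-exact}, uniformly in $H$, $P$ and
$\varepsilon$.
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:dfs} gives the upper bound. For the lower bound, let
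$\omega=e/m_*$ and $\Phi_t=\sum_{u\in\Sigma_t}\omega^{|u|}$. Outside the
skeleton only boundary nodes are read, so \eqref{eq:rate} and
\eqref{eq:drift} give $\E\Phi_t\le e^{Ct}$. A leaf hit forces
$\Phi_t-1\ge\omega^H$. Hence
$\prob(T\le t\mid\cM)\le Ce^{-H}(e^{Ct}-1)$, which is at most $1/2$ for
$t=cH$ with $c$ small.

(b) The lower bound $c\tau$ is Lemma~\ref{lem:lower}. Let $Z_j$ be the
depth of the skeleton after $j$ slots. A node $v$ outside it has
$|v|\le Z_j+d(v)$, and is positive with conditional probability at most
$p^{d(v)}/(1-p)$. Therefore
\[
\E[p^{-Z_{j+1}}\mid\text{history}]\le p^{-Z_j}\Bigl(1+\frac P{1-p}\Bigr),
\]
and $\prob(T\le j\varepsilon\mid\cM)\le C(p/m_*)^He^{CLj}$. Since
$p/m_*=\max\{p,1/n\}<1$, this is at most $1/2$ for
$j=\lfloor cH/L\rfloor$ once $H$ exceeds a constant. For smaller $H$,
use $T\ge\varepsilon$.

For the upper bound, depth-first search handles bounded $P$. If $m>1$,
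round each step in Lemma~\ref{lem:super} up to whole slots, and ignore
hits beyond the intended prefixes. Round $j$ has at most $C(j+1)H/L$
steps, so by \eqref{eq:fail} the expected extra time is at most
$C\varepsilon H/L$. Depth-first search still spends at most one time
unit per file. If $m<1$, process the hits in Lemma~\ref{lem:sub} one
after another at the end of each slot. Every call still has own time at
most $1$. The bound for each of the at most $H/b$ nonterminal calls on
the path grows by at most $\varepsilon$.
\end{proof}

\section{Number of Matches by a Deadline}\label{sec:yield}

Some queries want as many matches as a short deadline allows. Let
$Y^*(t)$ be the supremum, over all strategies, of the expected number of
leaves hit by time $t$.

\begin{theorem}\label{th:yield}
Under Assumptions~\ref{as:inherit} and~\ref{as:pool}, let $np>1$. There
is $C_0=C_0(n,p)$ such that, whenever $H\ge C_0L^2$ and
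$C_0\tau\le t\le1$,
\[
Y^*(t)\asymp P\,t^{1/\alpha}\Bigl(\ln\frac et\Bigr)^{(1-\alpha)^2/\alpha}.
\quad\lab{order-exact}
\]
The upper bound holds for every $H$ and all $P^{-\alpha}\le t\le1$.
\end{theorem}

\begin{proof}
Write $\Lambda=\ln(e/t)$.

\emph{Upper bound.} We apply Lemma~\ref{lem:alloc} three times. For
$0\le s\le t$, let $\sigma(s)=\max\{\E|\Sigma_s|/P,\;t^{1/\alpha}\}$, so
that $\sigma(0)=t^{1/\alpha}$. A hit at $v\notin\Sigma_s$ adds $d(v)$
skeleton nodes. Thus \eqref{eq:alloc2}, with $S=|\Sigma_s|$, gives
$\sigma'\le C\Lambda\sigma^{1-\alpha}$. Integration yields
$\sigma(s)\le C(\Lambda t)^{1/\alpha}$.

Next let $W_s$ be one plus the number of hits that have enlarged the
skeleton by time $s$. By \eqref{eq:alloc1},
\[
\E W_t\le1+CPt(\Lambda t)^{(1-\alpha)/\alpha}
\le CPt^{1/\alpha}\Lambda^{(1-\alpha)/\alpha}.
\]
Each layer of $\Sigma_s$ has at most $W_s$ nodes. A leaf that has not
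been hit lies outside the skeleton, and if $d(v)=d$ it descends from a
skeleton node in layer $H-d$. So \eqref{eq:alloc1} applies to the set of
these leaves with $S=W_s$. The expected number of leaf hits is at most
\[
CPt\bigl(t^{1/\alpha}\Lambda^{(1-\alpha)/\alpha}\bigr)^{1-\alpha}
=CPt^{1/\alpha}\Lambda^{(1-\alpha)^2/\alpha}.
\]

\emph{Lower bound.} For each integer $\lambda\in[\lambda_0,\ell]$ we
give a strategy that lasts at most $C_1(\tau+m^{-\lambda})$, where
$C_1=C_1(n,p)$, and whose expected number of leaf hits is at least
\begin{equation}\label{eq:goal}
c\,n^{\ell-\lambda}\lambda^{(1-\alpha)^2/\alpha}.
\end{equation}
This implies the theorem. Enlarge $C_1$ so that $2C_1\ge m^{\lambda_0}$,
take $C_0\ge2mC_1$, and choose $\lambda=\lceil\log_m(2C_1/t)\rceil$.
Then $\lambda_0\le\lambda\le\ell$ and the duration is at most $t$. Also
$n^{-\lambda}\asymp t^{1/\alpha}$ and $\lambda\asymp\Lambda$.

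The strategy has four phases. Phases 2--4 descend a deterministic number
$h^*\le CL^2$ of layers. We take $C_0$ large enough that $H-h^*\ge\ell$.

\emph{Phase 1.} Apply Lemma~\ref{lem:descent} to the tree truncated at
layer $H-h^*$. In time $C\tau$, with probability at least $c$, it gives
a fresh node in that layer.

\emph{Phase 2.} For $j=0,\dots,\ell-\lambda-1$, suppose we have $n^j$
fresh nodes in one layer. Apply $(u,\ell-j,Am^{j-\ell})$ to each such
node $u$, using $n^\ell$ processors in all. The total number of hits has
mean $An^j$ and variance at most $Cn^j$. By the one-sided Chebyshev
inequality it is at least $n^{j+1}$ with probability at least
$(1+Cn^{-j})^{-1}$. Keep $n^{j+1}$ hit nodes, which are fresh. The
product of these probabilities is at least $c$, and the total time is at
most $Cm^{-\lambda}$. We end with $n^{\ell-\lambda}$ fresh nodes, and
give each a group of $n^\lambda$ processors. The groups run Phases 3
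and~4 in parallel.

\emph{Phase 3.} A group starts a comb by Lemma~\ref{lem:comb}(a). Put
$J=\lfloor(1-\alpha)\log_m\lambda\rfloor$, so that $d_0-J\ge3b$ for
large $\lambda_0$. For $j=0,\dots,J-1$, the group extends its $n^j$
combs with $d=d_0-j$ and keeps $n^{j+1}$ new ones. This uses
$bn^{d_0}\le n^\lambda$ processors. All extensions succeed with
probability at least $1-\sum_{j\ge0}1/(10n^j)\ge4/5$. By
\eqref{eq:budget} they take time at most
$Cm^J\delta_{d_0}\le Cm^{-\lambda}$. So, with probability at least $c$,
the group obtains $n^J$ combs at one predetermined layer.

\emph{Phase 4.} The group applies $(y_1,\lambda-J,m^{-\lambda})$ to the
first tooth of every comb, using $n^\lambda$ processors. By the
definition of $h^*$, these probes read leaves. Each has $\mu=pm^{-J}$,
so it produces a hit with probability at least
$\mu/(1+\kappa)-m^{-b}\ge cm^{-J}$. The expected number of leaf hits per
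group is thus at least
\[
c\,(n/m)^J=c\,(m^J)^{(1-\alpha)/\alpha}\asymp\lambda^{(1-\alpha)^2/\alpha}.
\]
Summing over the groups gives \eqref{eq:goal}.
\end{proof}

\section{Applying the Analysis}\label{sec:apply}

\subsection{A Design Example}

The example in \cite{li2026} has $n=10$ and $p=0.5$, so
$\alpha=\log_{10}5\approx0.70$. In deep trees with these parameters, the
optimal first-match speedup grows like $P^{0.70}(\log P)^{1.30}$, with
rounded exponents. Under the dependency rule of $S_1$--$S_4$ it stays
bounded. In the range of Theorem~\ref{th:yield}, the yield grows
linearly in the pool size and roughly like $t^{1.43}$ in the deadline.

The reservation cost of \cite{li2026} multiplies processors by time. For
a reserved pool of size $P$, Theorem~\ref{th:main} makes its optimum of
order $P^{1-\alpha}(1+H/L^{2-\alpha})$. A first-match query therefore
cannot keep a growing pool efficient, however deep the tree is.

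\subsection{Choosing the Chunk Size}

For $H\ge L^{2-\alpha}$, Theorem~\ref{th:restricted}(b) gives a slotted
speedup of order
\[
L\cdot\min\{1/\varepsilon,\;P^\alpha L^{1-\alpha}\}.
\]
Thus a number of chunks per file of order $P^\alpha L^{1-\alpha}$ is
necessary and sufficient for the unrestricted order. With a fixed number
of chunks, such as the $16$ in the prototype of \cite{li2026}, the
slotted speedup grows only logarithmically in $P$.

\section{Discussion}\label{sec:discussion}

\subsection{Other Discovery-Time Distributions}

Theorem~\ref{th:main} remains true if signature positions have a CDF $F$
whose density on $[0,1]$ lies between positive constants $c_1$ and
$c_2$. The implied constants then depend on these as well. To see this,
measure progress through a file by $F(a_v)$, which makes the positions
uniform. A strategy for $F$ becomes feasible in the uniform model after
its time is stretched by $c_2$. A strategy for the uniform model becomes
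feasible for $F$ after a stretch by $1/c_1$.

This covers the capacity-$K$ model of \cite{li2026} for fixed $K$, if a
scan reports its first signature at once. A child of a positive node is
then positive with probability $q=1-(1-p)^K$, and the first position has
density $Kp(1-px)^{K-1}/q$. The theorem holds with $q$ in place of $p$,
provided $nq\ne1$.

\subsection{Limitations and Extensions}

The results determine orders of growth. The constants are not optimized,
they are not uniform as $np\to1$, and we report no simulations. The
formulas should not be read as numerical predictions for small trees.
The critical case $np=1$ is left open.

The limit of one processor per file is essential. If a file could be
split among all $P$ processors, depth-first search would trivially run
$P$ times faster. Communication and dispatch are free in our model, and
the slot length is only a coarse stand-in for them. Finally,
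Assumption~\ref{as:inherit} allows a positive summary with no match
below it, as in \cite{li2026}. Indexes without such dead ends follow a
different law, which we have not analyzed.

\section{Conclusion}\label{sec:conclusion}

For homogeneous signature trees with $np\ne1$, free suspension and one
processor per file, we determined the order of the optimal expected
first-match time for every height and every pool size up to the number
of leaves. In deep trees the speedup is bounded without speculation, of
order $\log P$ with rounds of complete scans, and of order
$P^\alpha(\log P)^{2-\alpha}$ when early reports can be used at once.
For $np>1$ the same rate bound and comb construction give the optimal
yield over the stated range of deadlines. Sharp constants and the
critical tree remain to be determined.

\end{document}
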